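# Beyond Random Questions: The Optimal Ranking Exponent on a Random Tag Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—An automatic questioner looks for a user's target among $n$ items by asking $t$ yes-or-no questions about their $m$ tags. Yang and Tang bounded the expected rank $L$ of the target when the user makes mistakes. We determine the best possible exponent of such a bound on their random tag matrices. We assume a uniform target, independent mistakes of known probability $0<p<1/2$, and questioners that never repeat a tag. We also assume that $n=e^{Rt+o(t)}$ with $R>0$, that $m/t\to\infty$, and that $\ln\ln m=o(t)$. For every tag density $0<\tau\le1/2$, we give the exact exponent of $\mathbb E[L]-1$, and of $\Pr[L>\ell]$ for each fixed $\ell$. An algorithm that steers only a bounded shortlist of items comes arbitrarily close to these exponents, and no questioner exceeds them. The top-$\ell$ exponent equals the sphere-packing exponent of density $\tau$ at all rates if and only if $\tau\le(2^\ell-1)/(2^{\ell+1}-1)$.**

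## I. Introduction

A user who cannot phrase a query can often still say whether the desired item has a given tag. Yang and Tang [15] built an interactive search method on this observation. Their questioner asks about one tag per round, discounts the items that disagree with the answer, and ranks the items by weight.

They state two bounds on the rank $L$ of the target. The first depends on the least fraction of weight removed in a round. The second is explicit: when each item has each tag independently with probability $\tau$, it bounds $\mathbb E[L]-1$ by $n$ times an exponential in $t$. This second bound makes no use of the questioner's freedom to choose tags. Neither do the stronger random-coding bounds of information theory [9], [2]. We ask how much that freedom is worth. There are three challenges.

**Restricted questions.** Feedback coding studies questioners that may ask about any of the $2^n$ subsets of items. Here only $m$ random subsets are available. A questioner can decide on which side a few items fall, but the others fall at random.

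**Changing competitors.** The items that threaten the target at the end may have had low weight for most of the interaction.

**Optimality.** A lower bound must cover questioners that inspect the whole matrix and adapt to every answer.

We make three contributions, all for a uniform target and independent mistakes.

First, we design *Interactive Shortlist Search* (ISS). We bound the distribution of its rank on any matrix that has enough tags and in which small sets of items show every pattern with roughly the right frequency (Theorem 1).

Second, we prove a matching lower bound on random matrices, for all questioners that do not repeat a tag (Theorem 2). In the regime stated in the abstract, this determines the optimal exponents of $\mathbb E[L]-1$ and $\Pr[L>\ell]$ at every positive rate.

Third, we characterize the densities at which these exponents reduce to the sphere-packing formula at all rates (Corollary 1).

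For example, take $p=0.1$, $\tau=1/3$ and $R\to0$. The exponent of $\mathbb E[L]-1$ stated in [15] is $0.075$. Random coding gives $0.196$, or $0.227$ for a typical matrix. The optimum is $0.445$.

Section II discusses earlier work, and Section III defines the model. Section IV describes ISS. Section V states the results, Section VI compares them with earlier bounds, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

**Search with Restricted Questions.** Nowak [14] analyzes noisy generalized binary search under geometric conditions on the questions. Bellala et al. [3] and Jia et al. [11] study persistent noise, where a repeated question receives the same answer. These works concern query complexity and approximation, rather than exact exponents of the rank.

**Random Coding and Guessing.** Fixing $t$ tags in advance turns the matrix into a random code. The function $G$ below, and the use of fractional moments, are due to Gallager [9]. Arıkan [1] related this function to moments of the rank. Barg and Forney [2] showed that a typical random code beats the ensemble average at low rates.

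**Coding with Feedback.** For unrestricted questions, Berlekamp [4] found the zero-rate error exponent. Zigangirov [16], D'yachkov [7], Burnashev [5], and Nakiboğlu and Zheng [13] gave bounds at positive rates. For $\ell=1$, our factors $g_1,g_2$ below resemble quantities in those analyses. Zong [17] recently characterized the feedback reliability function of finite channels, using a game that tracks a few individual competitors together with large groups. Burnashev and Yamamoto [6] follow a fixed code by a test between the two leading candidates. The idea of treating a few leaders separately is thus not new. These results, however, do not determine what can be done with a prescribed random pool of questions.

**List Decoding against an Adversary.** Gupta and Zhang [10] proved that feedback codes with list size $\ell$ cannot tolerate an adversarial error fraction of $(2^\ell-1)/(2^{\ell+1}-1)$. Our Lemma 5 adapts their recursive adversary, which itself extends Berlekamp's. In our version the competitors arrive at different times and heights.

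## III. Problem

Fix $0<p<1/2$ and $0<\tau\le1/2$. Larger densities reduce to this case by complementing every tag. Write
$$\omega=\sqrt{p(1-p)},\qquad \theta=\tfrac12\ln\tfrac{1-p}{p},\qquad \delta=1-2\tau .$$

*Definition 1:* **Tag Matrix.** A tag matrix is a matrix $\mathbf X\in\{0,1\}^{n\times m}$. The *sign* of item $a$ on tag $q$ is $2x_{aq}-1$. The matrix is *random* if its entries are independent and equal 1 with probability $\tau$. We write $P$ for the corresponding product law on signs.

*Definition 2:* **Regular Matrix.** The matrix is *$K$-regular* if, for every set of at most $K$ items and every sign pattern $\sigma$ on that set, the number of tags showing $\sigma$ lies between $mP(\sigma)/2$ and $2mP(\sigma)$.

*Definition 3:* **Questioner.** A questioner knows $\mathbf X$, $p$ and $\tau$, and asks about $t$ distinct tags. It may be adaptive and randomized. The target is uniform on the items. The answer $y_u\in\{\pm1\}$ in round $u$ is the target's sign, flipped independently with probability $p$.

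The random-matrix analysis in [15] also treats the tags as distinct. Distinctness is no restriction if the user always gives the same answer to the same question.

Let $\sigma_{a,u}$ be the sign of item $a$ in round $u$. Its *score* is $z_a(u)=\theta\sum_{r\le u}\sigma_{a,r}y_r$. We sort the final scores as $z_{(1)}\ge z_{(2)}\ge\cdots$, breaking ties by index, and let $L$ be the position of the target. This is the ranking of [15] for every discount factor $0<\gamma<1$.

An item of sign $\sigma$ produces answer $y$ with probability $\omega e^{\theta\sigma y}$. The ranking is therefore by posterior probability, which is optimal for every nondecreasing cost of $L$. Moreover,
$$\Pr[L=j]=\frac{\omega^t}{n}\sum_{\mathbf y\in\{\pm1\}^t}\mathbb E_{\mathbf y}\,e^{z_{(j)}},\tag{1}$$
where $\mathbb E_{\mathbf y}$ averages over the questioner's coins when it is fed the answers $\mathbf y$.

**Problem.** For an integer $\ell\ge1$ and $\beta\in\{0,1\}$, we study
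$$\mathrm{OPT}_{\ell,\beta}(\mathbf X)=\min_{\text{questioners}}\mathbb E\big[L^\beta\,\mathbf 1\{L>\ell\}\big].$$
For $\beta=0$ the cost is the probability of missing the top $\ell$. For $\ell=\beta=1$ it lies between $\mathbb E[L]-1$ and $2(\mathbb E[L]-1)$. Throughout, $N=\ell+1$.

## IV. Approach

### A. Framework

ISS maintains $N$ moving thresholds. An item whose score crosses a threshold joins a shortlist. In each round ISS prescribes signs for the shortlist and asks about a random unused tag with those signs.

The thresholds follow the power means
$$M_s(y)=\big(\tau e^{s\theta y}+(1-\tau)e^{-s\theta y}\big)^{1/s},\qquad s>0,\quad y=\pm1 .$$

*Definition 4:* **Design.** A design consists of numbers $s_1,\dots,s_N>0$ and $0=b_0\le b_1\le\dots\le b_N$ such that the weights
$$\pi_i=b_i+\pi_1+\dots+\pi_{i-1}\qquad(1\le i\le N)$$
sum to 1. For $0\le j\le N$, put
$$c_j(y)=\sum_{i>j}\pi_i\ln M_{s_i}(y),\qquad g_j=\sum_{y=\pm1}e^{\theta b_jy+c_j(y)}.\tag{2}$$
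The *order* of the design is $\rho=\sum_i\pi_i/s_i-1$. Its *growth* is $g=\max_jg_j$.

Note that $\pi_1\le\dots\le\pi_N$ and $g\ge g_N\ge2$. Informally, $g_j$ describes a round in which $j$ items are ahead of the crowd.

Given a design and an integer $k$, let $\Delta=(\theta+\ln8)t/k$. The thresholds are
$$D_i(u)=\frac{\ln n+\Delta}{s_i}+\sum_{r\le u}\ln M_{s_i}(y_r).\tag{3}$$
Item $a$ *crosses* in the first round $u$ with $z_a(u)>\min_iD_i(u)$.

### B. Choosing the Signs

Let $S$ be the shortlist and let $d_j=\sum_{i>j}\pi_iD_i$. The *state* is $\xi=((z_a)_{a\in S},d_0,\dots,d_N)$. On all of $\mathbb R^S\times\mathbb R^{N+1}$, define
$$F(\xi)=\max_{0\le j\le\min(N,|S|)}\Big(d_j+\sum_{i\le j}\pi_iz_{[i]}\Big),\tag{4}$$
where $z_{[i]}$ is the $i$-th largest coordinate indexed by $S$. We smooth $F$ by taking its Moreau envelope [12]:
$$\widetilde F(\xi)=\min_{\xi'}\Big(F(\xi')+\frac{\|\xi-\xi'\|_2^2}{2\sqrt t}\Big).\tag{5}$$

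Take a minimizer $\xi'=(z',d')$ and put $(\nu,\mu)=(\xi-\xi')/\sqrt t$. Number the shortlist so that $z'_1\ge z'_2\ge\cdots$. From the last item to the first, give each item a sign $\sigma_a$ opposite to the running sum of the terms $\nu_a\sigma_a$, taking $+1$ when that sum is zero. If the final sum is negative, reverse all signs.

By symmetry, some minimizer has $z'$ ordered like $z$. On that cone $F$ is a maximum of linear functions, so (5) reduces to a convex quadratic program of size $O(|S|+N)$.

### C. Interactive Shortlist Search

> **Algorithm 1** Interactive Shortlist Search.
>
> **Input:** $\mathbf X$, $t$, a design, and an integer $k$.
> **Output:** a ranking of the items.
>
> Set $S=\emptyset$. In each of the $t$ rounds:
>
> 1. Choose signs for $S$ as in Section IV-B.
> 2. Ask about a uniformly random unused tag that shows these signs.
> 3. Update all scores and thresholds.
> 4. If fewer than $k$ items have crossed so far, let $S$ be the set of those items. Otherwise declare *overflow*, and keep $S=\emptyset$ from now on.
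>
> Return the items sorted by score.

## V. Theoretical Analysis

For $\rho>-1$, define
$$G(\rho)=-\ln\Big(\omega\sum_yM_{1/(1+\rho)}(y)\Big),\qquad 
G_\ell(\rho)=\sup_{\text{designs of order }\rho}\big(-\ln(\omega g)\big).\tag{6}$$
The first is Gallager's function for input density $\tau$. The second is an optimization over $2N$ real parameters and does not involve $n$, $m$ or $t$. We describe its simple cases first and then bound the rank.

**The Behavior of $G_\ell$ in Simple Cases.** Let $b_*=1/(2^{\ell+1}-1)$.

*Lemma 1:*

(a) $G$ and $G_\ell$ are concave, $G_\ell\le G$, and $G'>0$.

(b) $G_\ell(\rho)=G(\rho)$ for $0\le\rho\le2^{\ell+1}-2$.

(c) If $\delta\ge b_*$, then $G_\ell(\rho)=G(\rho)$ for all $\rho\ge0$.

(d) $\sup_\rho G_\ell(\rho)=\lim_{\rho\to\infty}G_\ell(\rho)=-\ln\big(2\omega\cosh(\theta\max\{\delta,b_*\})\big)$.

In (b) and (c), the supremum in (6) is attained by the *uniform design*, which has $b_1=\dots=b_N=b_*$ and every $s_i=1/(1+\rho)$.

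**Ranking of the Target Item.** The first bound holds for a fixed matrix and a finite number of questions.

*Theorem 1:* Fix $p,\tau,\ell$ and a design of order $\rho\ge0$ and growth $g$. There is a constant $C$, depending only on these, with the following property. Let $k\ge1+\rho$ be an integer, let $\mathbf X$ be $2k$-regular, and let $1\le t\le m\tau^{2k}/4$. Then ISS always finds a tag to ask about, and for every $j>\ell$,
$$\Pr[L=j]\le e^{C(t/k+k\sqrt t)}\;j^{-1-\rho}\,n^\rho\,(\omega g)^t.\tag{7}$$

On a random matrix, the resulting exponent cannot be improved.

*Theorem 2:* Fix $0<p<1/2$, $0<\tau\le1/2$, $\ell\ge1$, $\beta\in\{0,1\}$ and $R>0$. Let $\mathbf X$ be random, and let $t\to\infty$ with
$$\frac{\ln n}{t}\to R,\qquad \frac mt\to\infty,\qquad \ln\ln m=o(t).$$
Then the optimum over questioners that do not repeat a tag satisfies
$$-\frac1t\ln\mathrm{OPT}_{\ell,\beta}(\mathbf X)\ \longrightarrow\ 
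\mathcal E_{\ell,\beta}(R):=\sup_{\rho\ge\beta}\big[G_\ell(\rho)-\rho R\big]\tag{8}$$
in probability. The mean of $\mathrm{OPT}_{\ell,\beta}(\mathbf X)$ has the same exponent. For each $\varepsilon>0$, ISS with a suitable fixed design and constant $k$ achieves exponent at least $\mathcal E_{\ell,\beta}(R)-\varepsilon$.

In particular, the least possible expected rank is
$$\mathbb E[L]=1+e^{-t\mathcal E_{1,1}(R)+o(t)}.$$
The exponent is negative at high rates, where the expected rank grows with $t$. The conditions on $m$ allow anything from slightly more than logarithmically many tags to any polynomial in $n$.

*Corollary 1:* Under the assumptions of Theorem 2,
$$\lim_{R\downarrow0}\mathcal E_{\ell,\beta}(R)=-\ln\big(2\omega\cosh(\theta\max\{\delta,b_*\})\big).\tag{9}$$
The sphere-packing formula $\mathcal E_{\ell,\beta}(R)=\sup_{\rho\ge\beta}[G(\rho)-\rho R]$ holds for all $R>0$ if and only if
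$$\tau\le\frac{2^\ell-1}{2^{\ell+1}-1}.$$

Thus the uniform design suffices for the expected rank whenever $\tau\le1/3$. It suffices for a display of five items whenever $\tau\le31/63$.

## VI. Comparison with Earlier Bounds

The first bound of [15] is $n[(1-\alpha)(1+p(1-\gamma)/\gamma)]^t$, where $\alpha$ is the least fraction of weight removed in a round. Truthful answers leave the target with weight 1, so $n(1-\alpha)^t\ge1$. For fixed $0<\gamma<1$, that bound therefore grows with $t$.

The second bound of [15], as stated there, gives $\mathbb E[L]-1$ the exponent
$$\tfrac14(1-2p)^2-\ln\big(1+(1-2p)\delta^2\big)-R .$$
Random coding gives $G(1)-R$. This is at least as large, because
$$G(1)=-\ln\Big(1-\tfrac{1-\delta^2}{2}(1-2\omega)\Big)\ge\tfrac14(1-\delta^2)(1-2p)^2$$
and $\ln(1+x)\ge x/2$ on $[0,1]$.

By Lemma 1(a) and (b), $\mathcal E_{1,1}(R)>G(1)-R$ exactly when $R<G'(1)$. At higher rates, Theorem 2 shows that choosing the tags cannot improve this exponent.

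Table I evaluates the formulas. Its fourth column is the pairwise bound $-2\tau(1-\tau)\ln(2\omega)$ for fixed questions on a typical matrix; see [2] for $\tau=1/2$.

**Table I.** Exponents of $\mathbb E[L]-1$ for $p=0.1$ and $R\to0$. Larger is better.

| $\tau$ | Stated in [15] | Random coding | Typical matrix, fixed questions | Optimum (Theorem 2) |
|---|---|---|---|---|
| 0.1 | −0.253 | 0.075 | 0.092 | **0.166** |
| 1/3 | 0.075 | 0.196 | 0.227 | **0.445** |
| 1/2 | 0.160 | 0.223 | 0.255 | **0.445** |

## VII. Conclusion and Future Work

We have determined the optimal exponents of the expected rank and of the top-$\ell$ failure probability on a random tag matrix, for questioners that do not repeat a tag and in the regime of Theorem 2. A shortlist of constant size is enough to approach them.

Two cases remain open. If the user errs afresh when a tag is repeated, ISS keeps its guarantee, but our lower bound does not cover questioners that exploit repetition. If $m$ is only a constant multiple of $t$, the tags with a desired pattern may run out, and we do not know the optimal exponent.

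## References

[1] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 42(1), 1996.

[2] A. Barg and G. D. Forney. Random codes: minimum distances and error exponents. *IEEE Trans. Inf. Theory*, 48(9), 2002.

[3] G. Bellala, S. Bhavnani, and C. Scott. Group-based query learning for rapid diagnosis in time-critical situations. arXiv:0911.4511.

[4] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[5] M. V. Burnashev. On the reliability function of a binary symmetrical channel with feedback. *Probl. Inf. Transm.*, 24(1), 1988.

[6] M. V. Burnashev and H. Yamamoto. On the zero-rate error exponent for a BSC with noisy feedback. *Probl. Inf. Transm.*, 44(3), 2008.

[7] A. G. D'yachkov. Upper bounds on the error probability for discrete memoryless channels with feedback. *Probl. Inf. Transm.*, 11(4), 1975.

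[8] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[9] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11(1), 1965.

[10] M. Gupta and R. Y. Zhang. List decoding bounds for binary codes with noiseless feedback. arXiv:2410.01951.

[11] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

[13] B. Nakiboğlu and L. Zheng. Upper bounds to error probability with feedback. In *ISIT*, 2009.

[14] R. D. Nowak. The geometry of generalized binary search. arXiv:0910.4397.

[15] Y. Yang and J. Tang. Beyond query: interactive user intention understanding. In *ICDM*, 2015.

[16] K. Sh. Zigangirov. Upper bounds for the error probability for channels with feedback. *Probl. Inf. Transm.*, 6(2), 1970.

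[17] Y. Zong. Fixed-length feedback reliability of finite discrete memoryless channels. arXiv:2612.28071, 2026.

## VIII. Appendix

We use the following facts about power means. $M_s(y)$ lies in $[e^{-\theta},e^\theta]$, increases strictly with $s$, and tends to $e^{-\delta\theta y}$ as $s\downarrow0$. Write
$$\ln M_s(y)=A_s-yB_s .$$
Then $A_s,B_s\in[0,\theta]$. Here $A_s\ge0$ follows from the Cauchy–Schwarz inequality, and $B_s\ge0$ from $\tau\le1/2$.

### A. Theorem 1

We first show that the chosen signs are nearly balanced.

*Lemma 2:* In Section IV-B, $\mu$ is a probability vector, and
$$0\le\sum_{a\in S}\nu_a\sigma_a\le\bar b,\qquad\text{where }\ \bar b=\sum_j\mu_jb_j.$$

*Proof:* Minimality of $\xi'$ gives, for any direction $\mathbf h$,
$$F(\xi'+\epsilon\mathbf h)-F(\xi')\ge\epsilon\langle(\nu,\mu),\mathbf h\rangle-O(\epsilon^2)\qquad(\epsilon\downarrow0).\tag{10}$$
Since $F$ is nondecreasing in each coordinate, $\nu,\mu\ge0$. Adding a constant of either sign to every $d_j$ adds that constant to $F$, so $\sum_j\mu_j=1$.

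Fix $a\in S$. Let $\mathbf h$ be $-1$ on the items before $a$, $+1$ on $a$, zero on later items, and $-b_j$ on coordinate $d_j$. Let $r$ be the first index with $z'_r=z'_a$. For small $\epsilon$, the first $r-1$ order statistics fall by $\epsilon$, the $r$-th rises by $\epsilon$, and no later one rises.

A term of (4) with $j<r$ therefore does not increase. A term with $j\ge r$ changes by at most
$$\epsilon\Big(\pi_r-\sum_{i<r}\pi_i-b_j\Big)=\epsilon(b_r-b_j)\le0 .$$
By (10),
$$\nu_a\le\bar b+\sum_{a'<a}\nu_{a'}.\tag{11}$$

Let $U_a=|\sum_{a'\ge a}\nu_{a'}\sigma_{a'}|$, with $U_{|S|+1}=0$. The sign rule gives $U_a\le\max\{U_{a+1}-\nu_a,\nu_a\}$. Backward induction with (11) yields $U_a\le\bar b+\sum_{a'<a}\nu_{a'}$. Take $a=1$. ■

*Lemma 3:* Let $\xi^y$ be the state after answer $y$, before the shortlist is changed. Then
$$\sum_ye^{\widetilde F(\xi^y)}\le g\,\exp\Big(\widetilde F(\xi)+\frac{(k+N)\theta^2}{2\sqrt t}\Big).$$

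*Proof:* The coordinates of $\xi^y-\xi$ are $\theta\sigma_ay$ and $c_j(y)$. There are at most $k+N$ of them, each at most $\theta$ in absolute value. Using the same $\xi'$ in (5) gives
$$\widetilde F(\xi^y)\le\widetilde F(\xi)+\theta y\sum_a\nu_a\sigma_a+\sum_j\mu_jc_j(y)+\frac{(k+N)\theta^2}{2\sqrt t}.$$

By Lemma 2, it suffices to show that the convex function
$$\phi(x)=\sum_y\exp\Big(\theta xy+\sum_j\mu_jc_j(y)\Big)$$
is at most $g$ at $x=\bar b$ and at $x=0$. Hölder's inequality gives $\phi(\bar b)\le\prod_jg_j^{\mu_j}\le g$. It also gives $\phi(0)\le g_0$, because for each $j$,
$$\sum_ye^{c_j(y)}=2\exp\Big(\sum_{i>j}\pi_iA_{s_i}\Big)\cosh\Big(\sum_{i>j}\pi_iB_{s_i}\Big)\le g_0 .\qquad■$$

*Proof of Theorem 1:* We may assume $N\le j\le n$.

**Step 1: the tag is nearly random outside the shortlist.** At least $mP(\sigma)/2-t\ge mP(\sigma)/4>0$ unused tags show the chosen pattern $\sigma$ on $S$. So ISS can always proceed.

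Let $T$ be disjoint from $S$, with $|T|\le k$. Regularity applied to $S\cup T$ gives
$$\Pr[\text{the next tag shows }\sigma'\text{ on }T\mid\text{past}]\le8P(\sigma').\tag{12}$$

**Step 2: overflow is rare.** Fix $\mathbf y$, a set $T$ of $k$ items, and an index $i(a)\in\{1,\dots,N\}$ for each $a\in T$. Let $\zeta_a$ be the round in which $a$ crosses, or $\infty$ if it never does. Define
$$\Pi(u)=\prod_{a\in T}\ \prod_{r\le\min(u,\zeta_a)}\Big(\frac{e^{\theta\sigma_{a,r}y_r}}{M_{s_{i(a)}}(y_r)}\Big)^{s_{i(a)}} .$$
Each factor has mean 1 under $P$, and items that have not crossed lie outside $S$. Hence (12) gives $\mathbb E_{\mathbf y}\Pi(t)\le8^t$.

On overflow, (3) shows that $\Pi(t)\ge(ne^\Delta)^k$ for some choice of $T$ and indices. There are at most $(nN)^k/k!\le e^Nn^k$ choices. By Markov's inequality, overflow has probability at most
$$e^N8^te^{-k\Delta}=e^{N-\theta t}.$$
All scores are at most $\theta t$. So overflow contributes at most $e^N2^t\le e^Ng^t$ to $\sum_{\mathbf y}\mathbb E_{\mathbf y}e^{z_{(N)}}$.

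**Step 3: adding an item costs little.** The function $F$ is $\sqrt2$-Lipschitz, so
$$F-\sqrt t\le\widetilde F\le F.\tag{13}$$
An item $a$ that crosses in round $u$ was at or below every threshold one round earlier. Thus $z_a(u)\le D_i(u)+2\theta$ for every $i$.

Add $a$ to $S$ and consider the term of (4) with index $r$. If $a$ is not among the top $r$ items, the term is unchanged. Otherwise, since the $\pi_i$ are nondecreasing, the rearrangement inequality bounds the term by
$$d_r+\sum_{i<r}\pi_iz_{[i]}+\pi_rz_a\le d_{r-1}+\sum_{i<r}\pi_iz_{[i]}+2\theta,$$
where the $z_{[i]}$ refer to the old shortlist. So each addition raises $F$ by at most $2\theta$, and $\widetilde F$ by at most $2\theta+\sqrt t$.

**Step 4: the $N$-th score.** Without overflow, the final state satisfies $F\ge z_{(N)}$. Indeed, if the top $N$ items all lie in $S$, use the term with index $N$. Otherwise an item that never crossed has score at least $z_{(N)}$. Then every $D_i\ge z_{(N)}$, and we use the term $d_0$.

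Put $\Phi=\exp(\widetilde F-|S|(2\theta+\sqrt t))$ before overflow, and $\Phi=0$ afterwards. Initially $\Phi\le e^{d_0}=(ne^\Delta)^{1+\rho}$. By Lemma 3 and Step 3, the sum of the next values of $\Phi$ over the two answers is at most $g\,e^{(k+N)\theta^2/(2\sqrt t)}\,\Phi$, whichever tag is drawn.

Iterating, and using (13) and Step 2, we obtain
$$\sum_{\mathbf y}\mathbb E_{\mathbf y}e^{z_{(N)}}\le(ne^\Delta)^{1+\rho}g^t\,e^{(k+N)\theta^2\sqrt t/2+k(2\theta+\sqrt t)}+e^Ng^t .$$
Since $z_{(j)}\le z_{(N)}$, equation (1) gives (7) for $N\le j<2k$. The factor $j^{1+\rho}\le e^{2k(1+\rho)}$ is absorbed by the choice of $C$.

**Step 5: ranks $j\ge2k$.** Let $s=1/(1+\rho)$, fix $\mathbf y$, and put $M=\prod_uM_s(y_u)$. For every set $T$ of $k$ items, (12) gives
$$\mathbb E_{\mathbf y}\Big[\mathbf 1\{T\text{ never meets }S\}\prod_{a\in T}e^{sz_a(t)}\Big]\le8^tM^{sk}.$$
At least $j-k$ of the top $j$ items are never shortlisted. Summing over $T$ yields
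$$\binom{j-k}{k}\mathbb E_{\mathbf y}e^{skz_{(j)}}\le\binom nk8^tM^{sk}.$$
The ratio $\binom nk/\binom{j-k}k$ is at most $(2en/j)^k$. As $sk\ge1$, Jensen's inequality gives
$$\mathbb E_{\mathbf y}e^{z_{(j)}}\le(2en/j)^{1+\rho}\,8^{t(1+\rho)/k}M.$$
Finally, $\sum_{\mathbf y}M=(\sum_yM_s(y))^t\le g^t$ by Lemma 1(a), which is proved independently in Part C. Equation (1) now gives (7). ■

### B. Theorem 2

**Upper bound on the cost.** Fix $K=2k$. By Chernoff's bound, a random matrix fails to be $K$-regular with probability at most
$$2K(2n)^Ke^{-m\tau^K/8}.$$
Since $m/t\to\infty$, this decays faster than any exponential in $t$. Also $t\le m\tau^K/4$ for large $t$.

For a regular matrix and a design of order $\rho\ge\beta$, summing (7) gives
$$\mathbb E[L^\beta\mathbf 1\{L>\ell\}]\le(1+\ln n)\,e^{C(t/k+k\sqrt t)}\,n^\rho(\omega g)^t.$$
Choose first a nearly optimal design and then a large constant $k$. This achieves exponent $\mathcal E_{\ell,\beta}(R)-\varepsilon$. The cost is always at most $n$, so irregular matrices do not affect the exponent of the mean.

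It remains to prove that, with probability tending to 1,
$$\mathrm{OPT}_{\ell,\beta}(\mathbf X)\ge e^{-t\mathcal E_{\ell,\beta}(R)-o(t)}.\tag{14}$$
This also bounds the mean from below. For fixed $\mathbf X$, a randomized questioner is a mixture of deterministic ones, so we consider only deterministic questioners.

We need two lemmas. The first says that no choice of tags can push the crowd of items down. Fix $0<R'<R$ and define
$$H(u,Y)=\inf_{s>0}\big[tR'/s+uA_s-YB_s\big].$$
This function is $\theta$-Lipschitz in each argument and nonincreasing in $Y$.

*Lemma 4:* There is an integer $J=e^{t(R-R')+o(t)}$ such that the following holds with probability tending to 1. For every sequence of $u\le t$ distinct tags and every sequence of answers to them, with sum $Y$, at least $J$ items have score at least $H(u,Y)-4\theta$.

*Proof:* Fix the tags and answers, and let $u_y$ count the answers equal to $y$. Let $Q^s_y(\sigma)$ be proportional to $P(\sigma)e^{s\theta\sigma y}$. Put
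$$x(s)=\sum_yu_y\,\mathbb E_{Q_y^s}[\theta\sigma y],\qquad 
I(s)=\sum_yu_y\,\mathrm{KL}(Q^s_y\|P)=s\,[x(s)-uA_s+YB_s].$$
The function $I$ is continuous, and $I(0)=0$.

If $I(s)=tR'$ for some $s>0$, then $x(s)\ge H(u,Y)$. Otherwise take the limit $s=\infty$, where $I\le tR'$ and $x=\theta u\ge H(u,Y)$.

In either case, round each $u_yQ_y^s(+1)$ to an integer. An item with exactly these numbers of positive signs in the two answer classes has score at least $H(u,Y)-4\theta$. Its signs are independent, because the tags are distinct. The standard estimate
$$\Pr[\mathrm{Bin}(w,\tau)=i]\ge(w+1)^{-1}e^{-w\,\mathrm{KL}(i/w\|\tau)}$$
shows that it has these numbers with probability at least $e^{-tR'-O(\ln t)}$. Here rounding changes the exponent by $O(\ln t)$, uniformly over histories.

Let $J$ be the integer part of half the resulting lower bound on the expected number of such items. The rows are independent, so fewer than $J$ occur with probability at most $e^{-J/4}$. There are at most $(t+1)(2m)^t=\exp(e^{o(t)})$ histories. A union bound completes the proof. ■

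The second lemma concerns a deterministic game with phases $1,\dots,N$. Phase $j$ has $t_j\ge0$ rounds and a step size $\epsilon_j\in[0,\theta]$. At the start of phase $i$, a batch of $2^N$ tokens is placed at height $h_i$. In each round of phase $j$, an opponent gives every token a sign $\sigma$. The player then chooses $\hat y\in\{\pm1\}$, and each token moves by $\epsilon_j\sigma\hat y$.

*Lemma 5:* Suppose that
$$\sum_{i\ge r}2^{i-r}h_i+\sum_{j\ge r}\epsilon_jt_j\ge0\qquad(1\le r\le N).\tag{15}$$
Then the player can make at least $N$ tokens finish at height at least $-2\theta$.

*Proof:* We adapt the majority-and-halving strategy of [10]. Let $\Lambda$ be the sum of the step sizes of all remaining rounds. Call a token *safe* if its height is at least $\Lambda-2\theta$. A safe token stays safe, so it finishes at height at least $-2\theta$. If some batch is safe when placed, we are done. Assume this never happens.

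The player keeps $f$ retired safe tokens, with $f=0$ initially. In phase $j$ it also keeps a *team* of $2^{j-f}-1$ other tokens. Between rounds, all team members are unsafe. Whenever the team is nonempty, the player maintains
$$\Psi=(\text{total height of the team})+\sum_{i>j}2^{i-f-1}h_i+\Lambda\ge0 .$$

At the start of phase $j$, the player adds $2^{j-f-1}$ tokens of the new batch to the team. If the team was nonempty, $\Psi$ is unchanged. If it was empty, then $f=j-1$, and $\Psi\ge0$ is (15) with $r=j$.

In each round the player chooses the majority sign of the team, or $+1$ if the team is empty. A nonempty team has odd size. Its total height thus rises by at least $\epsilon_j$ while $\Lambda$ falls by $\epsilon_j$, so $\Psi$ does not decrease.

Suppose a member is safe after the round. Its height $x$ satisfies $x<\Lambda$, because height minus $\Lambda$ rises by at most $2\theta$ in one round. The player retires it, keeps the higher half of the remaining team, and increases $f$ by one. The new value of $\Psi$ is at least $(\Psi-x+\Lambda)/2\ge0$. This is repeated until no member is safe.

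At the end, $j=N$ and $\Lambda=0$. A nonempty team of unsafe tokens would give $\Psi<0$. So the team is empty, and $f=N$. ■

We also use Fan's minimax theorem [8] in the following form. Let $U$ be compact and convex, and let $\{\Gamma_\iota\}$ be a family of continuous concave functions on $U$. Suppose every convex combination of two members is pointwise at least some member. Then $\max_U\inf_\iota\Gamma_\iota=\inf_\iota\max_U\Gamma_\iota$.

*Proof of (14):* We assume the conclusion of Lemma 4.

**Step 1: a schedule for the answers.** A *schedule* consists of fractions $\lambda_0,\dots,\lambda_N\ge0$ with sum 1, a bias $v_0\in[-1,1]$, and biases $v_1,\dots,v_N\in[0,1]$. Let $\mathrm{Ent}(v)$ be the entropy of a random sign with mean $v$. For a design and a schedule, put
$$\Gamma=R'(1+\rho)+\sum_{j=0}^N\lambda_j\Big[\mathrm{Ent}(v_j)+\sum_y\frac{1+v_jy}{2}\big(\theta b_jy+c_j(y)\big)\Big].$$
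In the coordinates $(\lambda_j,\lambda_jv_j)$, the schedules form a compact convex set, on which $\Gamma$ is continuous and concave. The mixing property in Part C gives the remaining hypothesis of Fan's theorem.

The $j$-th bracket equals
$$\mathrm{Ent}(v_j)+\theta b_jv_j+\sum_{i>j}\pi_i(A_{s_i}-v_jB_{s_i}).$$
Its maximum over $v_j\in[-1,1]$ is $\ln g_j$. At a negative bias, it is at most the bracket with index 0 at the same bias. Hence the maximum of $\Gamma$ over schedules is $R'(1+\rho)+\ln g$.

By Fan's theorem, a single schedule satisfies $\Gamma\ge V(R')$ for all designs, where
$$V(R')=\inf_{\text{designs}}\big[R'(1+\rho)+\ln g\big].$$
Fix this schedule and define
$$\varphi=V(R')-\sum_j\lambda_j\mathrm{Ent}(v_j),\qquad 
\eta_i=\inf_{s>0}\Big[\frac{R'}s+\sum_{j<i}\lambda_j(A_s-v_jB_s)\Big].$$
Taking the infimum over each $s_i$ in $\Gamma\ge V(R')$ gives
$$\sum_i\pi_i\eta_i+\theta\sum_jb_j\lambda_jv_j\ge\varphi$$
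for every admissible $b$. Choose $b_j=\mathbf 1\{j\ge r\}/(2^{N-r+1}-1)$. Then $\pi_i=2^{i-r}b_r$ for $i\ge r$ and $\pi_i=0$ otherwise, so
$$\sum_{i\ge r}2^{i-r}(\eta_i-\varphi)+\theta\sum_{j\ge r}\lambda_jv_j\ge0\qquad(1\le r\le N).\tag{16}$$

**Step 2: an auxiliary law on answers.** Split the $t$ rounds into phases $0,\dots,N$ of lengths $t_j$, with $|t_j-\lambda_jt|\le1$. Put
$$\epsilon_j=\theta v_j,\qquad h_i=t(\eta_i-\varphi)+N\theta\qquad(1\le i,j\le N).$$
Then (16) implies (15).

Run the strategy of Lemma 5 against the questioner. At the start of phase $i\ge1$, attach the new tokens to the $2^N$ highest-scoring items that have no token yet. In each round, a token takes the sign of its item. Set $\hat y=+1$ in phase 0.

In phase $j$, draw the actual answer with conditional mean $v_j\hat y$. This defines a law $Q$ on answer sequences. Since $\hat y$ is determined by the past answers, the entropy of $Q$ is $\sum_jt_j\mathrm{Ent}(v_j)$.

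We now compare scores with token heights. The conditional mean of an answer in phase $j$ is at most $v_j$. So the sum of the answers before phase $i$ is at most $t\sum_{j<i}\lambda_jv_j+O(1)$ plus a martingale term of second moment at most $t$.

For large $t$ we have $J\ge N2^N$. Also
$$t\eta_i=H\Big(t\sum_{j<i}\lambda_j,\ t\sum_{j<i}\lambda_jv_j\Big).$$
By Lemma 4 and the properties of $H$, each item of batch $i$ starts that phase with score at least $t\eta_i$, up to an error of mean absolute value $O(\sqrt t)$.

Afterwards, in a round of phase $j$, the increments of the item and its token differ by $\theta\sigma(y-v_j\hat y)$. These are martingale differences of variance at most $\theta^2$. Hence the item's final score is at least $t\varphi$ plus the final height of its token, again up to an error of mean absolute value $O(\sqrt t)$.

There are only $N2^N$ tokens, and at least $N$ of them finish at height at least $-2\theta$. Thus
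$$\mathbb E_Q\,z_{(N)}\ge t\varphi-O(\sqrt t),$$
uniformly over questioners. Jensen's inequality now gives
$$\ln\sum_{\mathbf y}e^{z_{(N)}}\ge\mathbb E_Q\big[z_{(N)}-\ln Q(\mathbf y)\big]\ge tV(R')-O(\sqrt t).\tag{17}$$

The function $V$ is finite and concave on $(0,\infty)$, hence continuous. Let $R'\uparrow R$ and apply (1). With probability tending to 1, every questioner has
$$\Pr[L=N]\ge\exp\Big(-t\sup_{\rho>-1}[G_\ell(\rho)-\rho R]-o(t)\Big).\tag{18}$$

**Step 3: rates $R\le G'(\beta)$.** For $\rho\le\beta$, Lemma 1(a) and (b) give
$$G_\ell(\rho)-\rho R\le G(\rho)-\rho R\le G(\beta)-\beta R=G_\ell(\beta)-\beta R .$$
So the supremum in (18) equals $\mathcal E_{\ell,\beta}(R)$. The cost is at least $\Pr[L=N]$, and (14) follows.

**Step 4: rates $R>G'(\beta)$.** Apply Lemma 4 with $R'=G'(\beta)>0$. Use Jensen's inequality as in (17), now with independent answers of mean $v$. Writing $Y=\sum_uy_u$, we get
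$$\ln\sum_{\mathbf y}e^{H(t,Y)}\ge t\max_{|v|\le1}\inf_{s>0}\big[\mathrm{Ent}(v)+R'/s+A_s-vB_s\big]-\theta\sqrt t .$$
The bracket is concave in $v$, and convex in $1/s$ by Part C. By Fan's theorem and the concavity of $G$, its max–inf equals
$$\inf_{\rho>-1}\big[(1+\rho)R'-G(\rho)\big]-\ln\omega=(1+\beta)R'-G(\beta)-\ln\omega .$$
By (1) and Lemma 4, the cost of any questioner is at least
$$\frac{\omega^t}{n}\sum_{j=N}^{J}j^\beta\sum_{\mathbf y}e^{H(t,Y)-4\theta}\ \ge\ e^{-t[G(\beta)-\beta R]-o(t)} .$$
Since $G(\beta)-\beta R=G_\ell(\beta)-\beta R\le\mathcal E_{\ell,\beta}(R)$, this proves (14) and Theorem 2. ■

### C. Lemma 1 and Corollary 1

**Mixing property.** With $r=\pi/s$,
$$\pi\ln M_s(y)=r\ln\mathbb E_Pe^{\pi\theta\sigma y/r}.$$
The right side is the perspective of a convex function. It is therefore convex and positively homogeneous in $(\pi,r)$, with value 0 at $(0,0)$. In particular, $\ln M_s(y)$ is convex in $1/s$.

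Given two designs, take the same convex combination of their vectors $(b_i)$, $(\pi_i)$ and $(\pi_i/s_i)$. This defines a design, with $s_i$ arbitrary where $\pi_i=0$. Its order is the combination of the two orders. Each of its values $c_j(y)$ is at most the combination of the two original values.

*Proof of Lemma 1:* (a) The quantity $\ln g$ is convex and nondecreasing in the numbers $\theta b_jy+c_j(y)$. So mixing shows that $G_\ell$ is concave. Convexity of $\ln M_s(y)$ in $1/s$ shows likewise that $G$ is concave. As $G$ is also smooth and strictly increasing, $G'>0$.

Convexity and homogeneity imply subadditivity in $(\pi,r)$. Hence $c_0(y)\ge\ln M_{1/(1+\rho)}(y)$ for every design of order $\rho$, and so $G_\ell\le G$.

For (b) and (c), take the uniform design and write $b=b_*$, $s=1/(1+\rho)$ and $M_\pm=M_s(\pm1)$. Then $\pi_i=2^{i-1}b$ and $g_0=M_++M_-$. We must show $g=g_0$. Each $g_j$ with $j\ge1$ is a value of the convex function
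$$\psi(\kappa)=e^{\theta b}M_+^\kappa+e^{-\theta b}M_-^\kappa$$
at some $\kappa\in[0,1-b]$. It suffices to bound $\psi$ by $g_0$ at the two endpoints.

(b) Here $b\le s\le1$. Since $M_+^s+M_-^s=2\cosh(s\theta)$, convexity of $x^{1/s}$ gives
$$\psi(0)=2\cosh(b\theta)\le2\cosh(s\theta)^{1/s}\le g_0.$$
Since $M_+\le M_-$, exchanging the factors $e^{\pm\theta b}$ can only increase $\psi(1-b)$. Average the original and exchanged expressions with weights $\tau$ and $1-\tau$. This yields
$$\psi(1-b)\le\sum_yM_b(y)^bM_s(y)^{1-b}\le g_0 .$$

(c) Here $b\le\delta$, so $\psi(0)\le2\cosh(\delta\theta)\le g_0$. Put $x=1-e^{-2s\theta}$. Then
$$M_-^s=e^{s\theta}(1-\tau x),\qquad M_+^s=e^{s\theta}(1-(1-\tau)x).$$
Since $(1-b)(1-\tau)\ge\tau$, Bernoulli's inequality gives $(1-(1-\tau)x)^{1-b}\le1-\tau x$. Hence $w_1=e^{\theta b}M_+^{1-b}\le M_-$.

Also $w_2=e^{-\theta b}M_-^{1-b}\le M_-$ and $w_1w_2\le M_+M_-$, because $M_-\ge1$ and $M_+M_-\ge1$. From $(M_--w_1)(M_--w_2)\ge0$ we conclude that
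$$\psi(1-b)=w_1+w_2\le M_-+w_1w_2/M_-\le g_0 .$$

(d) Every design has $g_0\ge2\cosh(\delta\theta)$. Moreover $1=\sum_i\pi_i=\sum_{j=1}^N2^{N-j}b_j$, which forces $b_N\ge b_*$. So $g_N\ge2\cosh(b_*\theta)$.

For the uniform design with $s\downarrow0$, $g_0$ tends to $2\cosh(\delta\theta)$. Each other $g_j$ tends to $2\cosh(\theta(b_*-\kappa\delta))$ for some $\kappa\in[0,1]$. Since $|b_*-\kappa\delta|\le\max\{\delta,b_*\}$, the two bounds agree in the limit. ■

*Proof of Corollary 1:* As $R\downarrow0$, the exponent (8) tends to $\sup_{\rho\ge\beta}G_\ell(\rho)$. Lemma 1(d) gives (9).

The condition on $\tau$ is equivalent to $\delta\ge b_*$, and in that case Lemma 1(c) gives the sphere-packing formula. If $\delta<b_*$, the limit (9) is strictly below $\lim_{\rho\to\infty}G(\rho)=-\ln(2\omega\cosh(\delta\theta))$. The formula then fails for all sufficiently small $R$. ■
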